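# On linear programs in which each specified basic variable costs at most one pivot

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a nondegenerate linear program with a bounded feasible region, we ask when a cheapest feasible basic vector containing $k$ specified variables is always within $k$ pivots of the optimum, whatever the objective function. We show that if this holds for $k\le2$, then it holds for all $k$. This happens exactly when the feasible region is affinely a product of simplices, regular polygons, Coxeter permutahedra, and polytopes of four exceptional kinds. For integer data only simplices and Weyl permutahedra remain, and the property can be tested in polynomial time.

*Keywords.* Linear program, feasible basic vector, pivot, finite reflection group.

## 1. Introduction

Let $K$ be the feasible region of the linear program (LP)

$$\begin{aligned}\text{minimize}\quad&cx,\\ \text{subject to}\quad&Ax=b,\quad x\ge0,\end{aligned}\tag{1}$$

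with real data and $A$ of full row rank. Throughout, we assume that $K$ is nonempty and bounded and that (1) is nondegenerate. Then $K$ is a simple polytope, its vertices correspond to the feasible basic vectors, and its edges to the (feasible) pivots. Each variable that vanishes somewhere on $K$ defines a facet $F_j=\{x\in K:x_j=0\}$. Every simple polytope arises in this way.

Murty showed that finding a cheapest feasible basic vector containing a specified set $J$ of variables is NP-hard [8], even when $|J|=1$ [9]. Angulo et al. [2] studied the related problem of optimizing over the vertices outside a forbidden set. In contrast, forcing $k$ independent elements into a minimum weight basis of a matroid takes at most $k$ exchanges. We ask which LPs behave in the same way.

Say that $K$ has *property* $P_k$ if the following holds for every $c$, every optimum vertex $v$, and every set $J$ of at most $k$ variables contained in some feasible basic vector: a cheapest feasible basic vector containing $J$ can be reached from $v$ in at most $|J|$ pivots. Fewer pivots cannot suffice when all of $J$ is nonbasic at $v$.

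**Problem 1.1.** Determine the polytopes $K$ that have property $P_k$ for every $k$.

Although the problem mentions no symmetry, its answer involves every finite reflection group. For such a group $W$, call $\operatorname{conv}(Wp)$ an *orbit polytope*. It is a *Coxeter permutahedron* if $p$ lies on no mirror.

For $W$ of type $H_3$ or $H_4$, number the simple reflections $s_1,s_2,\dots$ along the diagram so that $s_1s_2$ has order 5. Take $p\neq0$ in the closed fundamental chamber. We call the orbit polytope *exceptional* in the following cases.

- All simple reflections except $s_1$ fix $p$. This gives the regular dodecahedron and the regular 120-cell.
- The only simple reflection fixing $p$ is $s_1$. This gives the truncated icosahedra and the cantitruncated 600-cells, whose edges need not have equal lengths.

**Theorem 1.2.** *For a nondegenerate LP with nonempty bounded feasible region $K$, the following are equivalent.*

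(a) *$K$ has property $P_2$.*

(b) *$K$ has property $P_k$ for every $k$.*

(c) *$K$ is affinely isomorphic to a product of simplices, regular polygons, Coxeter permutahedra and exceptional polytopes.*

We know of no earlier work on Problem 1.1. The closest connection between optimization and mirrors is the Gelfand–Serganova theorem on Coxeter matroids [3], in which the group is given in advance. The device of attaching a Cartan matrix to each vertex comes from the theory of Weyl groupoids [5]. Our proof of (b) bounds the number of facets needed to cover the vertices cheaper than a given one. For covers of all vertices but one by arbitrary hyperplanes, such bounds are known for the cube [1] and the ordinary permutahedron [6]. Standard facts on chambers, reduced words, the classification of finite reflection groups and Wythoff's construction are in [4, 7].

Clearly (b) implies (a). Sections 2 and 3 show that (a) implies (c), and Sections 4 and 5 that (c) implies (b). Section 6 treats integer data.

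## 2. The pivot coefficients

Let $N(v)$ index the nonbasic variables at a vertex $v$. These variables are affine coordinates on $K$. For $j\in N(v)$, let $v^j$ be the vertex obtained by bringing in $x_j$, let $x_{j'}$ be the leaving variable, and put $e_j=v^j-v$. We write $v^{ij}$ for $(v^i)^j$.

**Lemma 2.1.** *$K$ has property $P_1$ iff every entering variable takes the smallest positive value that it has at any vertex.*

**Proof.** For $j\in N(v)$, the only vertex within one pivot of $v$ with $x_j>0$ is $v^j$. Necessity follows by using the objective function $x_j$. Conversely, suppose the condition holds and $v$ is optimal, with reduced costs $\bar c\ge0$. Every vertex with $x_j>0$ costs at least $cv+\bar c_jx_j(v^j)$, which is the cost of $v^j$. □

Assume $P_2$ until the end of Section 3, and scale the variables so that each enters at value 1. Since pivots can be reversed, each also leaves from value 1. The pivot row for $j$ at $v$ therefore has the form

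$$x_{j'}=1-x_j+\sum_{i\in N(v)\setminus\{j\}}\alpha_{ji}x_i.\tag{2}$$

The pivot changes the vertex and its edge vectors by

$$v\mapsto v+e_j,\qquad e_j\mapsto-e_j,\qquad e_i\mapsto e_i+\alpha_{ji}e_j\quad(i\ne j).\tag{3}$$

Call distinct $i,j\in N(v)$ *twins* at $v$ if $i'=j'$. By (2), this is equivalent to $\alpha_{ji}=-1$, and to $v,v^i,v^j$ forming a triangular face.

**Lemma 2.2.** *Let $i,j\in N(v)$ be distinct.*

(i) *If they are twins, no feasible basic vector contains both $x_i$ and $x_j$.*

(ii) *Otherwise $\alpha_{ij}$ and $\alpha_{ji}$ are both zero or both positive, and each has the same value at all vertices of $F_i\cap F_j$.*

**Proof.** Within two pivots of $v$, both variables can be basic only at $v^{ij}$ or $v^{ji}$. At these vertices $(x_i,x_j)$ equals $(1+\alpha_{ij},1)$ and $(1,1+\alpha_{ji})$ respectively, and the other coordinates are zero. For twins neither vertex has both variables basic, so (i) follows from $P_2$.

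Otherwise both vertices do, and $\alpha_{ij},\alpha_{ji}\ge0$ by Lemma 2.1. If $\alpha_{ji}=0$, the vertices $v^j,v^{ji},v^{ij}$ are collinear, which forces $\alpha_{ij}=0$. The converse is symmetric.

By $P_2$, for all $\lambda,\mu>0$ the minimum of $\lambda x_i+\mu x_j$ over the vertices with both variables basic is

$$\lambda+\mu+\min\{\lambda\alpha_{ij},\mu\alpha_{ji}\}.$$

By (i), the pair are not twins at any vertex of $F_i\cap F_j$, so this formula holds at each such vertex. The minimum does not depend on $v$, and as a function of $\lambda,\mu$ it determines both coefficients. □

**Lemma 2.3.** *If there are twins at some vertex, then $K$ is affinely a product of a simplex and a simple polytope of smaller dimension with property $P_2$.*

**Proof.** Let $S$ consist of all $j\in N(v)$ with a given leaving variable $x_l$, where $|S|\ge2$. Put $T=S\cup\{l\}$. By (2), the face spanned at $v$ by the $e_j$, $j\in S$, is a simplex. Any two members of $T$ are twins at some vertex of this simplex. Hence at most one variable in $T$ is positive at any vertex of $K$. By (2) and Lemma 2.2(ii) we have $\sum_{j\in T}x_j\ge1$, so exactly one is positive.

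That variable must leave when another member of $T$ enters, so its value is 1. Thus $\sum_{j\in T}x_j=1$ on $K$, and this is the pivot row whenever a member of $T$ enters. Consequently, at every vertex, $\alpha_{jk}=\alpha_{kj}=0$ for nonbasic $j\in T$ and $k\notin T$.

Let $K'=\bigcap_{j\in S}F_j$. By (3), the vectors $e_j$, $j\in S$, are the same at all vertices of $K'$. From any other vertex, bringing in $x_l$ leads to $K'$. Hence $K=K'+\operatorname{conv}(\{0\}\cup\{e_j:j\in S\})$, and the two summands have complementary directions. Distances in a product are sums of distances in the factors, so $K'$ inherits $P_2$. □

## 3. The reflection group

By Lemma 2.3 and induction, we may assume that there are no twins. In the coordinates at $v$, let $\rho_j$ be the affine reflection that replaces $x_j$ by the right-hand side of (2) and keeps the other coordinates. It exchanges $v$ and $v^j$, and acts on the edge vectors as in (3).

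**Lemma 3.1.** *Each $\rho_j$ maps $K$ onto itself, and $K$ is affinely isomorphic to an orbit polytope.*

**Proof.** We first show that a pivot preserves the matrix $\alpha$, when the leaving variable takes the label of the entering one. Let $\alpha'$ be the matrix at $v^j$, and let $i,k\in N(v)\setminus\{j\}$. Lemma 2.2 gives $\alpha'_{ik}=\alpha_{ik}$ for $i\ne k$, and (2) gives $\alpha'_{j'i}=\alpha_{ji}$. It remains to show that $\alpha'_{ij'}=\alpha_{ij}$. Both vanish if $\alpha_{ji}=0$, so let $\alpha_{ji}>0$.

Take $J=\{x_j,x_{j'}\}$ and the objective function

$$x_i+M\sum_{k\in N(v)\setminus\{i,j\}}x_k,\qquad M>1+\alpha'_{ij'}.$$

The vertex $v$ is optimal. Starting from $v^j$, bring in $x_i$ and then $x_{j'}$. The resulting vertex has $x_{j'}=1$, $x_j=\alpha_{ji}x_i>0$, and cost $1+\alpha'_{ij'}$. By $P_2$, a vertex with $J$ basic and no greater cost is within two pivots of $v$.

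On the way to that vertex $x_j$ must enter. It cannot enter first, since $x_{j'}$ would leave, and bringing $x_{j'}$ back returns to $v$. So the vertex is $v^{kj}$ for some $k$, and it has $x_k=1+\alpha_{kj}\ge1$. The choice of $M$ forces $k=i$, and hence $\alpha_{ij}\le\alpha'_{ij'}$. Exchanging the roles of $v$ and $v^j$ gives equality.

Thus every sequence of pivots is governed by (3) with one fixed matrix. Since $\rho_j$ carries $v$ and its labelled edge vectors to $v^j$ and its labelled edge vectors, it carries the vertex reached from $v$ by any sequence of labels to the vertex reached from $v^j$ by the same sequence. So $\rho_j$ permutes the vertices.

The group $W$ generated by the $\rho_j$ is therefore finite. It fixes the centroid of the vertices and preserves some inner product, so it is a finite reflection group. The neighbours of $gv$, for $g\in W$, are the points $g\rho_jv$. Hence $W$ is transitive on the vertices. □

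**Lemma 3.2.** *Every orbit polytope with no triangular face is a product as in Theorem* 1.2(c).

**Proof.** We may assume that $W$ is irreducible and that $p\ne0$ lies in the closed fundamental chamber. Let $Z$ be the set of simple reflections fixing $p$. If $Z$ is empty, we have a permutahedron.

Otherwise, let $s\in Z$ and $s'\notin Z$ be joined in the diagram by an edge with label $r$. The orbit of $p$ under $\langle s,s'\rangle$ spans an $r$-gonal face, so $r>3$. In rank 2 we obtain a regular polygon. In higher rank the diagram is $B_d$, $F_4$, $H_3$ or $H_4$. Each is a path with just one label exceeding 3, and $Z$ must be one of the two sides of that edge.

For $B_d$, one choice gives the cube, a product of segments. The other gives $p_1>\dots>p_{d-1}>p_d=0$, whose orbit spans a permutahedron of type $D_d$.

For $F_4$, the orbit has $1152/6=192$ points, and the reflections fixing $p$ all have roots of one length. The roots of the other length give a group of type $D_4$ and order 192, with no mirror through $p$. So this polytope is also a permutahedron.

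The choices for $H_3$ and $H_4$ give the exceptional polytopes. □

This proves that (a) implies (c).

## 4. The covering argument

Property (b) passes to products, since both $J$ and the objective function split among the factors. Also, it suffices to check (b) for generic objective functions. Indeed, $c$ has arbitrarily small generic perturbations for which a given optimum $v$ is the unique optimum.

Let $w$ be the cheapest vertex with $J$ basic. The facets defined by $J$ miss $w$, and together they contain every vertex cheaper than $w$. Call a family of facets with these two properties a *cover* for $w$. It is enough to prove the following for each factor in (c), each generic objective function with optimum $v$, and each vertex $w$:

$$\text{every cover for }w\text{ has at least }\operatorname{dist}(v,w)\text{ members.}\tag{4}$$

Here dist is the distance in the graph of the polytope.

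For a simplex (4) is immediate. In a regular polygon with $\operatorname{dist}(v,w)=k\ge1$, the $2k-1$ vertices at distance less than $k$ from $v$ are cheaper than $w$. Each edge contains two vertices, so (4) holds.

**Lemma 4.1.** *Coxeter permutahedra satisfy* (4).

**Proof.** There is one vertex in each chamber, and $\operatorname{dist}(v,w)$ is the number of reflections $t$ whose mirror separates $v$ from $w$. For each such $t$, the vertex $v$ is cheaper than $tv$, so $tw$ is cheaper than $w$. Thus $tw$ lies on a member of the cover. Let $\eta$ be its outer unit normal.

Then $t\eta$ is a facet normal at $w$, whereas $\eta$ is not. The facet normals at $w$ are the extreme rays of one chamber, so they lie in different $W$-orbits. Hence $\eta$ determines $t\eta$. It therefore determines $t$, which is the reflection along $\eta-t\eta$. Different reflections thus need different members of the cover. □

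## 5. The exceptional polytopes

Let $\varphi=(1+\sqrt5)/2$. At a vertex $v$ of the regular 120-cell, use coordinates in which $v=0$ and its neighbours are the unit vectors. The permutations of the coordinates are symmetries, and so are the reflections

$$\rho_i:\quad x_i\mapsto1-x_i+\varphi^{-1}\sum_{j\ne i}x_j.$$

The vertices within distance $k+1$ of $v$ are obtained by applying the $\rho_i$ to those within distance $k$. This gives Table 1, which lists all 600 vertices up to permutation of coordinates. The symbols $0,1,\dots,9,\mathrm A,\dots,\mathrm E$ stand for the increasing values

$$\begin{gathered}0,\ 1,\ \varphi,\ \varphi+1,\ 2\varphi+1,\ 2\varphi+2,\ 3\varphi+1,\ 3\varphi+2,\\ 3\varphi+3,\ 4\varphi+2,\ 4\varphi+3,\ 5\varphi+3,\ 5\varphi+4,\ 6\varphi+3,\ 6\varphi+4.\end{gathered}$$

**Table 1**

| Distance from $v$ | Vertices | Number |
|---|---|---|
| 0 | 0000 | 1 |
| 1 | 1000 | 4 |
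| 2 | 2100 | 12 |
| 3 | 3210 | 24 |
| 4 | 3320, 4321 | 36 |
| 5 | 3330, 4431, 5332, 5432 | 52 |
| 6 | 4441, 5542, 6333, 6533, 7443, 7543 | 68 |
| 7 | 7653, 8444, 8744, 9554, 9754 | 76 |
| 8 | 9874, 9955, A765, A975 | 78 |
| 9 | A995, AA76, B987, BA97 | 72 |
| 10 | AAA6, BAA7, BB98, CA99, CBA9 | 64 |
| 11 | BBB8, CBB9, DAAA, DBAA, DCBA | 56 |
| 12 | EBBB, ECBB, EDCB | 40 |
| 13 | EEDC | 12 |
| 14 | EEED | 4 |
| 15 | EEEE | 1 |

The facet $F_4=\{x_4=0\}$ is a regular dodecahedron, and its vertices have the same distances from $v$ within it. Each vertex $x$ of $F_4$ has one neighbour outside $F_4$, its *tip* $x^+=(\varphi x_1,\varphi x_2,\varphi x_3,1)$. We will use the following facts, and their analogues for $F_1$.

(i) Any other facet meeting $F_4$ meets it in a pentagon. It contains exactly the tips of that pentagon's vertices, and $x_4\le\varphi+1$ on it.

(ii) A facet that misses $F_4$ but contains a tip contains only one, and $x_4\le3\varphi+1$ on it.

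By the symmetries of $F_4$, it suffices to read off (i) for $F_1$ and (ii) for $\rho_4F_4$.

**Lemma 5.1.** *The regular dodecahedron and the regular 120-cell satisfy* (4).

**Proof.** We may assume that $w$ appears in Table 1, at distance $k$. The reduced costs at $v$ are positive, so a cover must contain the set $B(w)$ of vertices $x\ne w$ with $x\le w$ coordinatewise. We show that this takes $k$ facets missing $w$.

*Case* 1: *$w\in F_4$.* We omit the last coordinate and show that $k$ pentagons of $F_4$ missing $w$ are needed. This also settles the dodecahedron.

The pentagons are $Z_i=\{x_i=0\}$, $O_i=\rho_iZ_i$, and their opposites $\bar Z_i,\bar O_i$, obtained by exchanging the symbols $0\leftrightarrow3$ and $1\leftrightarrow2$. For example, $O_1=\{100,210,201,321,312\}$. The claim is clear for $k\le1$.

- For $w=210$, no pentagon missing $w$ contains both 100 and 010.
- For $w=321$, none contains two of 210, 201, 021.
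- For $w=332$, the vertices 321 and 231 force $O_1$ and $O_2$. These miss 000, 102, 012, which need two more pentagons.
- For $w=333$, the vertices 233, 323, 332 force $\bar O_1,\bar O_2,\bar O_3$. These miss 100, 010, 001, which need two more.

*Case* 2: *$w=4321,4431,4441$.* Here $w=u^+$, with $u\in F_4$ at distance $k-1$. The only facet containing $u$ and missing $w$ is $F_4$, which contains no tips. The tips of $B(u)$ lie in $B(w)$. By (i) and (ii), the tips on any facet missing $w$ come from a single pentagon missing $u$. So Case 1 shows that $k-1$ further facets are needed.

*Case* 3: *$w=5332,6333$.* Here $w=\rho_1u$, where $u=0332$ or $0333$ has distance $k-1$. The map $\rho_1$ preserves the coordinatewise order on $F_1$, so $\rho_1B(u)\subseteq B(w)$. By Case 1, this set needs $k-1$ facets meeting $\rho_1F_1$. By (i), no facet through $w$ meets $F_1$, so no facet through $u$ meets $\rho_1F_1$. As $u\in B(w)$, one more facet is needed.

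*Case* 4: *$w=5542,7443,7543,8444,8744,9554,9754$.* First, five pentagons cannot cover the vertices of a dodecahedron. If they did, each of the other seven would be adjacent to at least three of them. This uses 21 of their 25 sides, leaving at most two adjacent pairs among the five. They would then contain at least $25-4>20$ vertices.

By (i) and (ii), covering all twenty tips of a facet therefore takes at least six facets. For the first three vertices listed, $B(w)$ contains all tips of $F_4$. For the other four, it contains all tips of $F_1$ and also 7443. By (i) and (ii), the vertex 7443 shares no facet with a tip of $F_1$, so seven facets are needed.

*Case* 5: *$w=5432,6533,7653$.* Up to scale, squared Euclidean length is

$$Q(x)=\varphi^2\sum_ix_i^2-\varphi^{-1}\Big(\sum_ix_i\Big)^2.$$

The squared diameter of a facet is $Q(3330)=6\varphi^2<16$. The three sets $B(w)$ contain, respectively,

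$$\begin{gathered}\{5332,0332,3412,2130,1002\},\\ \{6333,2533,0233,3033,3303,3330\},\\ \{6333,3633,2353,0323,3033,3303,3330\}.\end{gathered}$$

Substitution gives $Q(x-x')>18$ for distinct members $x,x'$ of each set. So they need 5, 6 and 7 facets.

*Case* 6: *$k\ge8$.* By Table 1, the numbers of vertices coordinatewise at most 5555, 7774, 7776 and 9999 are 145, 166, 206 and 303. The set $B(w)$ contains the first or second of these sets if $k=8$, the second if $k=9$, the third if $k=10,11$, and the fourth if $k\ge12$. Hence $|B(w)|>20(k-1)$, and each facet has twenty vertices. □

**Lemma 5.2.** *The truncated icosahedra and the cantitruncated 600-cells satisfy* (4).

**Proof.** Let $W$ have type $H_d$, $d=3,4$, with closed fundamental chamber $C$, and take $w=p$. Write the objective as maximizing $\langle z,x\rangle$, with $z$ interior to a chamber $gC$. Then $v=gp$. Applying $s_1$ if necessary, assume that its mirror does not separate $C$ from $z$.

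Let a reduced word for $g$ have $\ell$ letters, of which $\mu$ equal $s_1$. Applying its prefixes to $p$ gives

$$\operatorname{dist}(v,w)\le\ell-\mu.\tag{5}$$

Let $q\in C$ be the unit vector fixed by $s_2,\dots,s_d$, and put $q'=s_1q$. Then $R=\operatorname{conv}(Wq)$ is a regular dodecahedron or 120-cell, and $qq'$ is an edge of $R$. The same word gives a walk of length $\mu$ in $R$ from $q$ to $gq$.

There are $\ell$ *separating* reflections $t$, whose mirrors separate $C$ from $z$. None fixes $w$, so each $tw$ is cheaper than $w$. The facet normals at $w$ are extreme rays of $C$ or $s_1C$. The only two such rays in one orbit are those of $q$ and $q'$.

Suppose a facet missing $w$, with unit normal $\eta$, contains $tw$ and $t'w$ for distinct reflections $t,t'$. As in Lemma 4.1, $t\eta\ne t'\eta$, so we may assume $t\eta=q$ and $t'\eta=q'$. The roots of $t,t',s_1$ are parallel to the sides of the triangle $\eta qq'$, and span a plane $\Pi$. Thus $r=tt's_1$ is a reflection with root in $\Pi$, and it fixes $q$.

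The reflections of $W$ with roots in $\Pi$ generate a dihedral group of order 4, 6 or 10. There are at least three of them, so no two distinct ones commute. Hence $r$ does not fix $q'$, and it exchanges $q'$ with another neighbour of $q$. It follows that $\Pi$ is parallel to one of the $d-1$ pentagons of $R$ through $qq'$, and that $\eta$ is a vertex of this pentagon.

Number its vertices cyclically as $q=q_0,q_1,\dots,q_4=q'$. Let $t_h$ be the reflection $q_i\mapsto q_{h-i}$, with indices modulo 5. Then $\eta=q_h$ and $\{t,t'\}=\{t_h,t_{h-1}\}$ for some $h\in\{1,2,3\}$. In particular, one of $t,t'$ is $t_1$ or $t_3$.

Let $\nu\le6$ be the number of separating reflections that are $t_1$ or $t_3$ for one of these pentagons. The other separating reflections need distinct facets, so every cover has at least $\ell-\nu$ members. By (5), it remains to show that $\nu$ is at most the distance $k$ from $q$ to $gq$ in $R$.

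Use the coordinates of Table 1 on $R$, with origin $q$ and with $q'$ as the first unit vector. For $d=3$, regard $R$ as the facet $x_4=0$. The function

$$y_i=1-2x_i+\varphi^{-1}\sum_{j\ne i}x_j$$

is positive at $q$ and vanishes on the mirror of $\rho_i$. In the pentagon spanned by edges 1 and $i$, we have $q_1=e_i$ and $q_3=\varphi e_1+e_i$. So the mirrors of $t_1$ and $t_3$ are $y_i=0$ and $\varphi y_1+y_i=0$. Evaluate $y$ at $gq\in gC$. Then $y_1\ge0$ and

$$\nu\le|\{i\ne1:y_i\le0\}|+|\{i\ne1:\varphi y_1+y_i\le0\}|.\tag{6}$$

For $k=0,1,2,3$, Table 1 shows that $y$ is, respectively, a permutation of

$$(1,1,1,1),\quad(-1,\varphi,\varphi,\varphi),\quad(-\varphi,0,\varphi^2,\varphi^2),\quad(-\varphi^2,0,\varphi,\varphi^3).$$

Whichever nonnegative entry is $y_1$, (6) gives $\nu\le k$. For $k=4,5$, at most two entries of $y$ are nonpositive, giving $\nu\le4$, except at the permutations of 3330. There $y$ is a permutation of $(-1,-1,-1,3\varphi+1)$, and $\nu\le3$. For $k\ge6$, the bound $\nu\le6$ suffices. □

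This completes the proof of Theorem 1.2.

## 6. The case of integer data

**Theorem 6.1.** *Let* (1) *be nondegenerate, with integer data and nonempty bounded feasible region $K$. Then $K$ has property $P_k$ for all $k$ iff it is affinely a product of simplices and permutahedra of Weyl groups. For such LPs, this can be decided in polynomial time.*

**Proof.** The vertices are rational, so the linear part of each affine symmetry of $K$ has rational trace. A plane rotation through $2\pi/r$, $r\ge2$, has rational trace only for $r=2,3,4,6$. This leaves only simplices, Weyl permutahedra, and regular polygons with 3, 4 or 6 sides. Those polygons are themselves simplices or Weyl permutahedra.

For the test, compute one vertex $v$ and its neighbours. Scale the variables so that the pivot rows at $v$ have the form (2). Check that

(i) each $\rho_j$ maps $K$ into $K$, and

(ii) if $j$ has a twin, then $\alpha_{jk}=0$ for every $k\ne j$ that is not a twin of $j$.

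Condition (i) takes polynomially many LPs. Both conditions are necessary by Lemmas 2.3 and 3.1, since on a simplex factor $\rho_j$ exchanges two barycentric coordinates.

Conversely, (i) makes $K$ an orbit polytope, as at the end of the proof of Lemma 3.1. In the invariant inner product, $\alpha_{jk}=0$ means that $e_j$ and $e_k$ are orthogonal. By (ii), each class of twins therefore gives a direct factor of the group and of $K$, and this factor of $K$ is a simplex. The remaining factor is an orbit polytope with no triangle at $v$, and hence with none at all. Lemma 3.2 now applies. □

Property $P_2$ cannot be weakened to $P_1$ in Theorem 1.2. Consider the $2\times4$ transportation problem with supplies 3 and 5 and all demands 2. It is nondegenerate, and the first rows of its basic feasible solutions are the permutations of $(2,1,0,0)$. Every variable enters at value 1, so $P_1$ holds by Lemma 2.1. The cells $(1,3)$ and $(1,4)$ are twins at $(2,1,0,0)$, yet both are basic at $(0,0,2,1)$. So $P_2$ fails.
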